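# Combining shrinkage estimators toward closed convex sets can cost a power of the dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The mean of a $p$-variate normal distribution with identity covariance is to be estimated under quadratic loss. Given $M$ linear subspaces, there is an estimator whose risk exceeds that of the best of the $M$ projections by at most $4\log M$, whatever the mean. We show that this fails for closed convex sets. For all large $p$ and all $M\ge2$ we construct $M$ nested convex bodies such that every estimator, at some mean in $R^p$, exceeds the risk of the best projection by at least $c\min\{Mp^{1/8},p^{1/4}\}$. The same bound holds for the James–Stein type estimators of Bock and of Kuriki and Takemura. Consequently there is a convex penalty for which adapting to the best tuning parameter costs at least $cp^{1/4}$. For eigenvalue soft thresholding of a large $k\times k$ non-negative definite mean matrix, the cost is at least $ck^{1/8}$. An upper bound of order $\sqrt{p\log M}$ holds for the projections onto any $M$ closed convex sets. The exact exponent is left open.

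## 1 Introduction

We observe $x\sim N_p(\mu,I_p)$ and judge an estimator $\hat\mu$ by its quadratic risk
$$R(\hat\mu,\mu)=E_\mu\|\hat\mu(x)-\mu\|^2 .$$
For a closed convex set $K\subset R^p$, let $x_K$ be the point of $K$ nearest to $x$. Vague information that $\mu$ is near $K$ can be used through the projection $x_K$. If the boundary of $K$ is piecewise smooth, it can also be used through the minimax estimator of Kuriki and Takemura (1997),
$$\hat\mu^\dagger(x,K)=x-\frac{(d(x,K)-2)_+}{\|x-x_K\|^2}\,(x-x_K), \tag{1}$$
with $\hat\mu^\dagger=x$ on $K$. Here $d(x,K)$ is their average codimension, which equals the divergence of $x\mapsto x-x_K$. For a subspace of codimension at least three, (1) is the James–Stein estimator. For a polyhedron it is the estimator of Bock (1982).

Vague information seldom singles out one set. More often there are several candidates, or an increasing family indexed by a tuning parameter. For estimators $\delta_1,\dots,\delta_M$ define the *cost of combining* them by
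$$\Delta(\delta_1,\dots,\delta_M)=\inf_{\hat\mu}\ \sup_{\mu\in R^p}\Big\{R(\hat\mu,\mu)-\min_jR(\delta_j,\mu)\Big\}. \tag{2}$$
The infimum is over all estimators, not only over selections or averages of the $\delta_j$.

For projections onto linear subspaces, Leung and Barron (2006) proved that $\Delta\le4\log M$. If the subspaces are nested, $\Delta$ is bounded by an absolute constant (Bellec and Yang (2020)). For a single target, the passage from subspaces to convex sets preserves the James–Stein theory. It is natural to ask whether it also preserves these bounds for several targets.

It does not. Our main result, Theorem 3.1, gives for all large $p$ and all $M\ge 2$ convex bodies $K_1\subset\dots\subset K_M$ with
$$\Delta(x_{K_1},\dots,x_{K_M})\ \ge\ c\min\{Mp^{1/8},\,p^{1/4}\}. \tag{3}$$
Thus two nested sets can already cost $cp^{1/8}$. In particular, no procedure satisfies, for all closed convex sets, an oracle inequality with leading constant one and a remainder polylogarithmic in $p$ and $M$.

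The obstruction comes from the cone of non-negative definite matrices, one of the two examples of Kuriki and Takemura. Add to a $k\times k$ Gaussian matrix a rank one signal slightly too weak to produce an outlying eigenvalue. The signal is then hard to detect. Nevertheless, roughly $k^{1/4}$ leading eigenvectors are correlated with it, and a projection onto the cone can exploit them. An oracle who knows that the signal is present therefore gains more than any estimator can. A random linear map carries this effect from dimension $k(k+1)/2$ down to dimension about $k$.

Section 2 collects facts on projections, Gaussian matrices and Bayes risks. Section 3.1 constructs the sets and proves (3). Section 3.2 passes to polytopes and smooth bodies, and transfers the bound to the estimators (1). Section 3.3 treats large $M$ and gives an upper bound. Section 4 considers the tuning of a convex penalty and the estimation of a non-negative definite matrix. Three proofs are deferred to the appendices.

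Among related works, George (1986) introduced minimax shrinkage toward several subspaces, and Kneip (1994) studied ordered linear smoothers. Dalalyan and Salmon (2012) and Bellec (2018) extended the logarithmic remainder to affine estimators; see also Peng (2026). For Lipschitz estimators, Bellec and Zhang (2021) analyzed selection by Stein's unbiased risk estimate. They obtained remainders polynomial in the dimension, and showed that this selection rule can incur them. To our knowledge, the published lower bounds that hold for *all* procedures are of order $\log M$, as in Bunea, Tsybakov and Wegkamp (2007).

Several of our tools are borrowed. The spectral threshold is that of Baik, Ben Arous and Péché (2005) and Féral and Péché (2007). Second moment calculations below the threshold appear in Montanari, Reichman and Zeitouni (2015) and Perry et al. (2018). Fyodorov (2019) studied signals encoded by random Gaussian quadratic maps. Lemma 2.5 is in the spirit of the constrained risk inequality of Brown and Low (1996).

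## 2 Orthogonal projections and Gaussian matrices

Throughout, $U$ is the closed unit ball of $R^p$. The letters $c$ and $C$, with or without subscripts, denote positive absolute constants.

**Lemma 2.1** *Let $K$ be closed and convex.*

*(a) If $s\in K$, then $\|x_K-s\|^2\le\sup_{z\in K}\langle x-s,z-s\rangle$.*

*(b) If $rU\subset K\subset(r+\eta)U$, then $\|x_K-x/2\|\le\sqrt{\eta\|x\|}+\big|r-\|x\|/2\big|$.*

**Proof.** Since $\langle x-x_K,x_K-s\rangle\ge0$, we have $\|x_K-s\|^2\le\langle x-s,x_K-s\rangle$. This gives (a). For (b), take $s=x_{rU}$. Then (a) gives $\|x_K-s\|^2\le\eta(\|x\|-r)_+$, while $\|s-x/2\|\le|r-\|x\|/2|$. ∎

Let $\mathcal S_k$ be the space of real symmetric $k\times k$ matrices, with inner product $\langle Q,Q'\rangle=\operatorname{tr}QQ'$ and norm $\|\cdot\|$. Let $G$ be standard Gaussian in $\mathcal S_k$. Its diagonal entries have variance $1$ and its other entries have variance $1/2$.

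The projection $Q_+$ of $Q$ onto the non-negative definite cone replaces each eigenvalue by its positive part. The function $F(Q)=\|Q_+\|^2/2$ is convex with gradient $Q_+$, and
$$\sup_{Y\ge O}\big\{\langle Q,Y\rangle-\|Y\|^2/4\big\}=\|Q_+\|^2. \tag{4}$$
If $Q$ has eigenvalues $l_1\ge\dots\ge l_k$, the divergence of $Q\mapsto Q_+$ is almost everywhere equal to
$$d(Q)=\sum_{i\le j}\int_0^1 1\{tl_i+(1-t)l_j>0\}\,dt . \tag{5}$$
This is formula (32) of Kuriki and Takemura (1997), with the divided differences written as integrals.

**Lemma 2.2** *We have $d(tQ)=d(Q)$ for $t>0$, and $d(Q)\le d(Q')$ whenever $Q\le Q'$. For $\sigma>0$,*
$$EF(Q+\sigma G)-F(Q)\le\sigma^2E\,d(Q+\sigma G).$$

**Proof.** The first two claims follow from (5), because $Q\le Q'$ orders the eigenvalues. By convexity, $F(Q+\sigma G)-F(Q)\le\langle(Q+\sigma G)_+,\sigma G\rangle$. Now apply the identity of Stein (1981). ∎

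From now on put
$$T=k^{1/4},\qquad v=1/100,\qquad \theta=\sqrt{2k}-v .$$
Asymptotic notation refers to $k\to\infty$.

We use the rigidity theorem of Erdős, Yau and Yin (2012, Theorem 2.2) in the following weakened form. Let $\varrho_k(t)=\pi^{-1}\sqrt{(2k-t^2)_+}$. Let $\mathcal R_k$ be the set of matrices whose eigenvalues satisfy
$$\max_i|l_i|\le\sqrt{2k}+\tfrac12,\qquad \sup_t\Big|\#\{i:l_i>t\}-\int_t^\infty\varrho_k\Big|\le k^{1/16}.$$
Then
$$\Pr(G\notin\mathcal R_k)=O(k^{-D})\quad\text{for every fixed }D. \tag{6}$$
On $\mathcal R_k$, integration by parts gives
$$\Big|\sum_if(l_i)-\int f\varrho_k\Big|\le k^{1/16}\,V(f), \tag{7}$$
where $V(f)$ is the total variation of $f$ on $|t|\le\sqrt{2k}+1/2$.

**Lemma 2.3** *For large $k$ and $S\in\mathcal R_k$, the matrix $Y=(S-\theta I)_+$ satisfies*
$$\operatorname{tr}Y=O(T),\qquad 0<\|Y\|^2\le v^{7/2}T .$$
*Moreover, $E\,d\big(G-(\sqrt{2k}-3)I\big)=O(T^3)$.*

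**Proof.** For $0\le y\le3$ and large $k$, we have $cT\sqrt y\le\varrho_k(\sqrt{2k}-y)\le T\sqrt y$. The claims on $Y$ follow from (7) and from $\int_0^v(v-y)^2\sqrt y\,dy=\frac{16}{105}v^{7/2}$.

By Stein's identity, the last expectation equals $E\langle G,(G-(\sqrt{2k}-3)I)_+\rangle$. On $\mathcal R_k$ this inner product is a sum of $O(T)$ terms, each $O(\sqrt k)=O(T^2)$. The complement of $\mathcal R_k$ contributes $o(1)$, by (6) and the Cauchy–Schwarz inequality. ∎

The next lemma measures how much of a nearly critical signal the leading eigenvectors capture. Its proof is in Appendix A.

**Lemma 2.4** *Let $u\in R^k$ be a unit vector. Let $S$ be a random element of $\mathcal S_k$ whose component orthogonal to $uu'$ is standard Gaussian in that subspace. Suppose that $(\sqrt{k/2}-u'Su)/T\to2^{-3/2}$ in probability. Then*
$$\liminf_{k\to\infty}\ T\,E\big[u'(S-\theta I)_+u\big]\ge v^{5/2}/12 .$$

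For a prior $\pi$, write $R(\hat\mu,\pi)=\int R(\hat\mu,\mu)\,\pi(d\mu)$. Take priors $\pi_j$ with finite second moments, and weights $\lambda_j\ge0$ summing to one. Averaging in (2) gives
$$\Delta(\delta_1,\dots,\delta_M)\ \ge\ \inf_{\hat\mu}R\Big(\hat\mu,\sum_j\lambda_j\pi_j\Big)-\sum_j\lambda_jR(\delta_j,\pi_j). \tag{8}$$
We call the right side the *Bayes gap*.

**Lemma 2.5** *Let $\pi_0=N_p(0,\tau I_p)$ with $\tau\in\{0,1\}$. Let $\delta_0(x)=\tau x/(1+\tau)$ be its Bayes rule and $P_0$ its marginal law, and put $\|f\|_0^2=\int\|f\|^2dP_0$. Let $\pi_1$ be a compactly supported prior whose marginal law has density $L$ with respect to $P_0$. If $\|f\|_0<\infty$, then*
$$E_{\pi_1}\langle f(x),\mu-\delta_0(x)\rangle=\int\langle f,\nabla L\rangle\,dP_0 . \tag{9}$$
*For $0<\lambda\le1/2$ and $\pi=(1-\lambda)\pi_0+\lambda\pi_1$, every estimator satisfies*
$$R(\hat\mu,\pi)\ge R(\delta_0,\pi)-2\lambda^2\|\nabla L\|_0^2 . \tag{10}$$

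**Proof.** Differentiation gives $\nabla L(x)=L(x)E_{\pi_1}[\mu-\delta_0(x)\mid x]$, and (9) follows. Put $f=\hat\mu-\delta_0$. If $\|f\|_0=\infty$, then $R(\hat\mu,\pi)=\infty$. Otherwise
$$R(\hat\mu,\pi)-R(\delta_0,\pi)=(1-\lambda)\|f\|_0^2+\lambda E_{\pi_1}\|f\|^2-2\lambda\int\langle f,\nabla L\rangle\,dP_0 .$$
This is at least $-\lambda^2\|\nabla L\|_0^2/(1-\lambda)$. ∎

## 3 Estimation with several closed convex sets

### 3.1 Lower bound for nested sets

**Theorem 3.1** *There are absolute constants $c>0$ and $p_0$ with the following property. For $p\ge p_0$ and $M\ge2$ there exist compact convex sets $K_1\subset\dots\subset K_M$ in $R^p$, containing the origin in their interiors, such that*
$$\Delta(x_{K_1},\dots,x_{K_M})\ge c\min\{Mp^{1/8},p^{1/4}\}.$$
*For suitable priors and weights, the Bayes gap in (8) satisfies the same bound.*

We first describe the construction. Put
$$k=p+\lceil p^{3/4}\rceil,\qquad \rho=\sqrt{2p},\qquad \eta=v^{7/2}T/\rho .$$
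Then $T\sim p^{1/4}$ and $\eta=O(1/T)$. In this subsection $\tau=1$, so that $\delta_0(x)=x/2$ and $P_0=N_p(0,2I_p)$. Under $P_0$,
$$E\|x\|\le\rho,\qquad E(\|x\|-\rho)^2\le E(\|x\|^2-\rho^2)^2/\rho^2=4. \tag{11}$$

Let $A_1,\dots,A_p$ be independent copies of $G$. Define a linear map $A:R^p\to\mathcal S_k$ and its adjoint by
$$A(x)=\sum_ix_iA_i,\qquad A^*(Y)=(\langle A_i,Y\rangle)_{1\le i\le p}.$$
Let $\pi_A$ be the law, given $A$, of $\mu=A^*(uu')$, where $u$ is uniform on the unit sphere of $R^k$. Let $L_A$ be the density of its marginal law with respect to $P_0$.

For $r\in[\rho/2,\rho/2+1]$ and $Y\ge O$, put
$$r(Y)=r-\big(\theta\operatorname{tr}Y+\|Y\|^2/4\big)/\rho .$$
Define
$$K(A,r)=(r+\eta)U\ \cap\ \operatorname{conv}\bigcup_{Y\ge O,\ r(Y)\ge0}\big\{A^*(Y)/\rho+r(Y)U\big\}. \tag{12}$$
This set is compact and convex, and it depends continuously on $A$ in the Hausdorff distance. The choice $Y=O$ shows that
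$$rU\subset K(A,r)\subset(r+\eta)U. \tag{13}$$
By (4), for every unit vector $n$,
$$\sup_{z\in K(A,r)}\langle n,z\rangle\le r+\|(A(n)-\theta I)_+\|^2/\rho . \tag{14}$$

The first lemma limits what any estimator can gain under these priors. It is proved in Appendix B.

**Lemma 3.1** *Let $A^{(1)},\dots,A^{(m)}$ be independent copies of $A$, and put $\bar L=m^{-1}\sum_jL_{A^{(j)}}$. For large $p$ and every $m\ge1$,*
$$E\|\nabla\bar L\|_0^2\le C_1T^{3/2}/m .$$

The second lemma identifies the projection onto (12) up to an error of bounded mean square. For $x\ne0$ put
$$n=\frac{x}{\|x\|},\qquad Y=(A(n)-\theta I)_+,\qquad w=(I_p-nn')A^*(Y),\qquad h(x)=\frac{w}{2\rho}. \tag{15}$$

**Lemma 3.2** *Let $e(x)=x_{K(A,r)}-x/2-h(x)$. Then $E\|e\|_0^2=O(1)$, uniformly in $r\in[\rho/2,\rho/2+1]$.*

The proof, in Appendix C, controls the error by the average codimension (5). These two lemmas give the gain of the projection under $\pi_A$.

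**Lemma 3.3** *Let $\Gamma(A,r)=R(\delta_0,\pi_A)-R(x_{K(A,r)},\pi_A)$. For large $p$ and all $r\in[\rho/2,\rho/2+1]$, we have $E\,\Gamma(A,r)\ge c_1T$.*

**Proof.** Expectations here are over $A$, $u$ and $x\sim N_p(A^*(uu'),I_p)$ jointly. Put $\zeta=\mu-x/2$ and $f=x_{K(A,r)}-x/2=h+e$. Then
$$E\,\Gamma(A,r)=2E\langle h,\zeta\rangle+2E\langle e,\zeta\rangle-E\|f\|^2. \tag{16}$$

Fix $u$ and write $A_i=\mu_iuu'+\tilde A_i$ with $\tilde A_i\perp uu'$. Since $\mu\sim N_p(0,I_p)$, the three objects
$$x\sim N_p(0,2I_p),\qquad \zeta\sim N_p(0,I_p/2),\qquad \tilde A$$
are independent. The matrix
$$S=A(n)=\big(\|x\|/2+\langle n,\zeta\rangle\big)uu'+\tilde A(n)$$
has $u'Su=\sqrt{p/2}+O_P(1)$. Also $\sqrt{k/2}-\sqrt{p/2}\sim2^{-3/2}T$. Hence Lemma 2.4 applies to $S$.

Let $\Pi=I_p-nn'$. Since $\Pi\mu=\Pi\zeta$, we have
$$w=(u'Yu)\,\Pi\zeta+\Pi\tilde A^*(Y).$$
Given $x$, $\langle n,\zeta\rangle$ and $\tilde A$, the matrix $Y$ is fixed and $\Pi\zeta\sim N(0,\Pi/2)$. Therefore
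$$2E\langle h,\zeta\rangle=\frac{p-1}{2\rho}\,E[u'Yu]\ge\Big(\frac1{24\sqrt2}-o(1)\Big)v^{5/2}T .$$

For the second term of (16), apply (9) for each $A$. Lemma 3.2 and Lemma 3.1 with $m=1$ then give
$$|E\langle e,\zeta\rangle|\le\big(E\|e\|_0^2\big)^{1/2}\big(E\|\nabla L_A\|_0^2\big)^{1/2}=O(T^{3/4}).$$
For the third term, (13), Lemma 2.1(b) and (11) give
$$E\|f\|^2\le2\eta\rho+8=v^{5/2}T/50+8 .$$
Since $24\sqrt2<50$, the lemma follows. ∎

**Proof of Theorem 3.1.** Let $m=\min\{M-1,\lceil T^{1/2}\rceil\}$, and put $r_j=\rho/2+2j\eta$ for $0\le j\le m$. For large $p$ we have $r_m\le\rho/2+1$. With independent copies $A^{(j)}$ of $A$, define
$$K_0=r_0U,\qquad K_j=K(A^{(j)},r_j)\quad(1\le j\le m).$$
By (13), each set lies in the interior of the next.

Assign to $K_0$ the prior $\pi_0=N_p(0,I_p)$ and the weight $1-\lambda$. Assign to $K_j$ the prior $\pi_{A^{(j)}}$ and the weight $\lambda/m$. By Lemma 2.1(b) and (11),
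$$R(x_{K_0},\pi_0)-R(\delta_0,\pi_0)=\|x_{K_0}-x/2\|_0^2\le1 .$$
Apply (10) with $\pi_1=m^{-1}\sum_j\pi_{A^{(j)}}$. For $\lambda\le1/2$, the Bayes gap is at least
$$\frac\lambda m\sum_{j=1}^m\Gamma(A^{(j)},r_j)-2\lambda^2\|\nabla\bar L\|_0^2-1. \tag{17}$$

Take $\lambda=c_2mT^{-1/2}$ with $c_2=\min\{1/4,\,c_1/(4C_1)\}$. Then $\lambda\le1/2$. By Lemmas 3.1 and 3.3, the expectation of (17) is at least
$$c_1\lambda T-2C_1\lambda^2T^{3/2}/m-1\ \ge\ \tfrac12c_1c_2\,mT^{1/2}-1 .$$
Fix a realization of the maps for which (17) is at least this large. For large $p$ the bound exceeds $c\min\{Mp^{1/8},p^{1/4}\}$. Finally, relabel the sets, and repeat the last one with weight zero if $m+1<M$. ∎

**Remark 3.1** The theorem concerns oracle inequalities with leading constant one that hold at every $\mu\in R^p$, as the Leung–Barron inequality does. The Bayes risks in the construction are of order $p$. The sets have radius about $\sqrt{p/2}$, while typical means have length about $\sqrt p$. So the sets act as shrinkage targets and not as true constraints. In Section 4.2 the mean does satisfy the constraint.

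### 3.2 Polytopes, smooth bodies and James–Stein type estimators

**Theorem 3.2** *After adjusting $c$ and $p_0$, the sets in Theorem 3.1 can be taken to be polytopes. They can also be taken to have $C^\infty$ boundaries. In either case,*
$$\Delta\big(\hat\mu^\dagger(\cdot,K_1),\dots,\hat\mu^\dagger(\cdot,K_M)\big)\ge c\min\{Mp^{1/8},p^{1/4}\}.$$

**Proof.** A convex body is a Hausdorff limit of polytopes, and also of bodies with $C^\infty$ boundary. Projections converge pointwise along such sequences (Schneider (1993)). By dominated convergence, close approximations lower the Bayes gap by at most $1$. They remain nested, because each of the distinct sets constructed above lies in the interior of the next.

Let $K$ be of either type, and write $d=d(x,K)$ and $l=\|x-x_K\|$. Theorem 3.2 of Kuriki and Takemura (1997) gives
$$p-R(\hat\mu^\dagger(\cdot,K),\mu)\ge E_\mu\big[(d-2)_+^2/l^2\big],$$
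where the integrand is zero on $K$. Stein's identity gives $p-R(x_K,\mu)=E_\mu[2d-l^2]$. Since $(d-2)_+^2/l^2\ge2(d-2)-l^2$, we obtain
$$R(\hat\mu^\dagger(\cdot,K),\mu)\le R(x_K,\mu)+4\qquad\text{for all }\mu .$$
Replacing the projections by the estimators (1) therefore lowers (2) by at most $4$. ∎

For polytopes, this is a statement about Bock's estimators.

### 3.3 Dependence on the number of sets

Let $\Delta(p,M)$ be the supremum of $\Delta(x_{K_1},\dots,x_{K_M})$ over all nonempty closed convex sets $K_1,\dots,K_M\subset R^p$, nested or not.

**Theorem 3.3**

*(a) For all $p$ and $M$, $\ \Delta(p,M)\le2\sqrt{6p\log(M+1)}$.*

*(b) For large $p$ and $p\le M\le e^p$, $\ \Delta(p,M)\ge c\,p^{1/4}(\log M/\log p)^{3/4}$.*

**Proof.** (a) Adjoin $K_0=R^p$. Put $g_j=x-x_{K_j}$, $d_j=d(x,K_j)$ and $z=x-\mu$. Let $J$ minimize the unbiased risk estimate $p-2d_j+\|g_j\|^2$ over $0\le j\le M$. Comparison with $j=0$ gives $\|g_J\|^2\le2d_J\le2p$. With $\xi_j=d_j-\langle z,g_j\rangle$, expanding the loss gives
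$$R(x_{K_J},\mu)\le\min_jR(x_{K_j},\mu)+2E\xi_J .$$

For $s>0$ the map $z\mapsto z+sg_j(\mu+z)$ is strongly monotone and Lipschitz, so it is a bi-Lipschitz bijection of $R^p$. The Gaussian change of variables formula (see Üstünel and Zakai (2000) for this device) gives
$$E\Big[\det(I_p+s\nabla g_j)\exp\big(-s\langle z,g_j\rangle-s^2\|g_j\|^2/2\big)\Big]=1 .$$
The eigenvalues of $\nabla g_j$ lie in $[0,1]$, so the determinant is at least $\exp(sd_j-s^2p/2)$. Summing over $j$ and using Jensen's inequality, we get
$$E\big[s\xi_J-s^2(p+\|g_J\|^2)/2\big]\le\log(M+1).$$
Thus $E\xi_J\le s^{-1}\log(M+1)+3sp/2$. Minimizing over $s$ proves (a).

(b) Put $b=\lfloor\log M/\log p\rfloor$ and $p'=\lfloor p/b\rfloor$. Then $b\ge1$ and $p'\ge\log p-1$. Theorem 3.1 gives $p$ sets in $R^{p'}$ with Bayes gap at least $cp'^{1/4}$.

Form all $b$-fold products of these sets, with product priors and product weights. In any remaining coordinates use the set $\{0\}$ and the point mass at $0$. This gives $p^b\le M$ sets. Both terms of the Bayes gap add over independent blocks, so the gap is at least $cbp'^{1/4}$. ∎

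**Remark 3.2** The upper and lower bounds do not match. For $M=p$, the exponent of $p$ in $\Delta(p,M)$ lies between $1/4$ and $1/2$. For $M=2$ it lies between $1/8$ and $1/2$. We have not determined either exponent.

## 4 Examples

We apply the lower bound to two problems of tuning a regularized estimator.

### 4.1 Tuning a convex penalty

For a convex function $f$ on $R^p$ and $t>0$, let
$$\delta_t(x)=\operatorname*{argmin}_z\big\{\|x-z\|^2/2+tf(z)\big\}.$$
When $f$ is a quadratic form, any finite grid of values of $t$ can be combined at a cost bounded by an absolute constant (Bellec and Yang (2020)). This does not extend to general convex penalties.

**Theorem 4.1** *For large $p$ there is a finite convex function $f$ on $R^p$ such that every estimator satisfies*
$$\sup_{\mu\in R^p}\Big\{R(\hat\mu,\mu)-\inf_{t>0}R(\delta_t,\mu)\Big\}\ge cp^{1/4}.$$

**Proof.** Take the sets, priors and weights of Theorem 3.1 with $M=p$. For $\Lambda>1$ put
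$$f(z)=\sum_{i=1}^M\Lambda^i\operatorname{dist}(z,K_i),\qquad t_j=\Lambda^{1/2-j}.$$
Fix $x$ and let $\Lambda\to\infty$. Since the sets are nested, $t_jf(x_{K_j})\to0$. Also $t_jf\ge\Lambda^{1/2}\operatorname{dist}(\cdot,K_j)$. Comparing objective values gives
$$\operatorname{dist}(\delta_{t_j}(x),K_j)\to0,\qquad \limsup\|x-\delta_{t_j}(x)\|\le\|x-x_{K_j}\| .$$
Hence $\delta_{t_j}(x)\to x_{K_j}$.

The origin minimizes $f$, so $\|\delta_t(x)\|\le\|x\|$. By dominated convergence, the Bayes gap of $\delta_{t_1},\dots,\delta_{t_M}$ tends to that of the projections. Choose $\Lambda$ large and apply (8). ∎

### 4.2 Eigenvalue thresholding of a non-negative definite mean matrix

The sets of Section 3 come from a random construction, but the same effect occurs for a standard estimator. Let $X=B+G$ in $\mathcal S_k$, where the unknown mean $B$ is non-negative definite. This is the model of Section 4.2 of Kuriki and Takemura (1997). Least squares over the cone with the penalty $t\operatorname{tr}B$ gives
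$$\hat B_t=(X-tI)_+ .$$

**Theorem 4.2** *For large $k$, every estimator $\hat B$ satisfies*
$$\sup_{B\ge O,\ \operatorname{rank}B\le1}\Big\{R(\hat B,B)-\inf_{t\ge0}R(\hat B_t,B)\Big\}\ge ck^{1/8}.$$

**Proof.** Use Lemma 2.5 in $\mathcal S_k$ with $\tau=0$, so that $\delta_0=O$. Let $\pi_1$ be the law of $\beta uu'$, where $u$ is uniform on the sphere and $\beta=\sqrt{k/2}-2^{-3/2}T$.

Let $\xi$ be the inner product of two independent copies of $u$. Its density is at most $\sqrt k\,e^{-(k-3)\xi^2/2}$, and $k-3-2\beta^2\sim k^{3/4}$. Hence
$$\int L^2dP_0=Ee^{\beta^2\xi^2}=O(T^{1/2}),\qquad \|\nabla L\|_0^2=E\big[\beta^2\xi^2e^{\beta^2\xi^2}\big]\le CT^{3/2}.$$

On $\mathcal R_k$, Lemma 2.3 gives $\|\hat B_\theta\|^2\le v^{7/2}T$. Off $\mathcal R_k$, use the Cauchy–Schwarz inequality, the bound on $\int L^2dP_0$, and (6). We obtain $E_{\pi_1}\|\hat B_\theta\|^2\le v^{7/2}T+o(1)$. Lemma 2.4 applies to $S=X$, so
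$$\Gamma:=R(\delta_0,\pi_1)-R(\hat B_\theta,\pi_1)=2\beta E[u'\hat B_\theta u]-E\|\hat B_\theta\|^2\ge\Big(\frac{\sqrt2}{12}-v-o(1)\Big)v^{5/2}T .$$

At $B=O$ we have $\inf_tR(\hat B_t,O)=0=R(\delta_0,O)$. Averaging over $(1-\lambda)\pi_0+\lambda\pi_1$ and using (10), we see that the supremum in the theorem is at least $\lambda\Gamma-2C\lambda^2T^{3/2}$. Take $\lambda$ to be a small multiple of $T^{-1/2}$. The result is at least $cT^{1/2}=ck^{1/8}$. ∎

## A Proof of Lemma 2.4

Choose an orthonormal basis whose first vector is $u$. Then
$$S=\begin{pmatrix}u'Su&g'\\ g&S_1\end{pmatrix},$$
where $g\sim N_{k-1}(0,I/2)$, and $S_1$ is an independent standard Gaussian element of $\mathcal S_{k-1}$.

Fix $z$ with $\operatorname{Im}z>0$. Put $\omega=\sqrt{2k}+z$ and $H=(\omega I-S_1)^{-1}$. The Stieltjes transform of the semicircle density is
$$\int\frac{\varrho_{k-1}(t)}{\omega-t}\,dt=\omega-\sqrt{\omega^2-2(k-1)} .$$
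So on $\{S_1\in\mathcal R_{k-1}\}$, (7) gives
$$\operatorname{tr}H=\sqrt{2k}-8^{1/4}T\sqrt z+o(T),$$
with the principal square root.

Given $S_1$, the variable $g'Hg$ has mean $\frac12\operatorname{tr}H$ and variance
$$\tfrac12\operatorname{tr}H\bar H=-\frac{\operatorname{Im}\operatorname{tr}H}{2\operatorname{Im}z},$$
which is $O(T)$ on the same event. Put $a=2^{-3/2}$ and $b=2^{-1/4}$. The Schur complement formula now gives
$$T\,u'(\omega I-S)^{-1}u=\frac{T}{\omega-u'Su-g'Hg}\ \longrightarrow\ \frac1{a+b\sqrt z} \tag{18}$$
in probability.

Let $l_i$ and $e_i$ be the eigenvalues and orthonormal eigenvectors of $S$. Let $\nu_k$ be the measure with mass $T\langle u,e_i\rangle^2$ at $l_i-\sqrt{2k}$. The left side of (18) is $\int(z-t)^{-1}\nu_k(dt)$.

Every subsequence has a further subsequence along which (18) holds almost surely on a countable dense set of $z$. Along it, $\nu_k$ converges vaguely, by the continuity theorem for Nevanlinna functions. By Stieltjes inversion, the limit is supported on the negative half line, with density at $-y$ equal to
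$$\frac{b\sqrt y}{\pi(a^2+b^2y)} .$$
This density is at least $\frac5{16}\sqrt y$ for $0<y\le1$.

We have $T\,u'(S-\theta I)_+u=\int(t+v)_+\,\nu_k(dt)$. Along the subsequence, its lower limit is almost surely at least
$$\frac5{16}\int_0^v(v-y)\sqrt y\,dy=\frac{v^{5/2}}{12}.$$
Fatou's lemma gives the assertion. ∎

## B Proof of Lemma 3.1

Let $H_\alpha$ be the Hermite polynomials, indexed by multi-indices and orthonormal in $L^2(P_0)$. Their gradients are orthogonal, and $\|\nabla H_\alpha\|_0^2=|\alpha|/2$. The Hermite coefficients of $L_A$ are $a_\alpha=E[H_\alpha(x)\mid A]$, where $x$ is drawn from the marginal law of $\pi_A$.

After averaging over $A$, the law of $x$ is $P_0$. Thus $Ea_\alpha=0$ for $\alpha\ne0$. Independence of the $A^{(j)}$ gives
$$E\|\nabla\bar L\|_0^2=\frac1m\sum_\alpha\frac{|\alpha|}2\,Ea_\alpha^2 . \tag{19}$$

Let $(u,x)$ and $(\tilde u,\tilde x)$ be conditionally independent draws given $A$, and put $\xi=\langle u,\tilde u\rangle$. Given $u$ and $\tilde u$, the pairs $(x_i,\tilde x_i)$ are independent and Gaussian, with variances $2$ and covariance $\xi^2$. Therefore
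$$Ea_\alpha^2=E\big[H_\alpha(x)H_\alpha(\tilde x)\big]=E(\xi^2/2)^{|\alpha|}.$$
Since $\sum_\alpha|\alpha|s^{|\alpha|}=ps(1-s)^{-p-1}$, the sum in (19) equals
$$\frac p4\,E\big[\xi^2(1-\xi^2/2)^{-p-1}\big].$$

The density of $\xi$ is at most $\sqrt k\,(1-\xi^2)^{(k-3)/2}$, and $(1-\xi^2/2)^2\ge1-\xi^2$. So the sum is at most
$$\frac{p\sqrt k}4\int_{-1}^1\xi^2(1-\xi^2)^{(k-p-4)/2}d\xi\le\frac{p\sqrt{2\pi k}}{4(k-p-4)^{3/2}}=O(p^{3/8})=O(T^{3/2}).\qquad∎$$

## C Proof of Lemma 3.2

Write $K=K(A,r)$. The map $x\mapsto x_K-x/2$ is Lipschitz with constant at most $3/2$, and $h(x)$ depends only on the direction of $x$. By (11), it is enough to prove $E\|e(x)\|^2=O(1)$ for $x=\rho n$, uniformly over fixed unit vectors $n$. The expectation is now over $A$ alone.

### C.1 Construction of an approximate projection

The matrix $S=A(n)$ is standard Gaussian. It is independent of the restriction of $A$ to $n^\perp$. Let $Y$ and $w$ be as in (15). Given $S$, the vector $w$ is Gaussian with covariance $\|Y\|^2(I_p-nn')$. When $Y\ne O$, the ratio $\chi=\|w\|^2/\|Y\|^2$ is therefore $\chi^2_{p-1}$.

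Conditioning on $w$ as well fixes only the component along $Y$ of the restriction of $A$ to $n^\perp$. Hence
$$A(w)=\chi Y+\|w\|G', \tag{20}$$
where, given $(S,w)$, the matrix $G'$ is standard Gaussian in $Y^\perp$.

Let $\mathcal E$ be the event that $S\in\mathcal R_k$ and $|\chi/p-1|\le1/T$. It is determined by $(S,w)$. By (6) and the chi-square tail bound, $\Pr(\mathcal E^c)=O(k^{-D})$ for every $D$. We have $\|e(x)\|\le2\rho+\|w\|/(2\rho)$, and the fourth moment of this bound is polynomial in $k$. So $\mathcal E^c$ contributes $o(1)$ to $E\|e(x)\|^2$.

From here on we work on $\mathcal E$, where all $O(\cdot)$ terms are deterministic bounds. By Lemma 2.3,
$$q:=\langle S,Y\rangle=\theta\operatorname{tr}Y+\|Y\|^2=O(T^3),\qquad \|w\|/\rho=O(T^{1/2}).$$
Since $A^*(Y)=qn+w$, we have
$$y:=x-A^*(Y)/\rho=(\rho-q/\rho)\,n-w/\rho .$$
Define
$$n_*=\frac y{\|y\|},\qquad \gamma=\langle n,n_*\rangle,\qquad \sigma=\frac{\|w\|}{\rho\|y\|},\qquad \kappa=\frac{\chi}{\rho\|y\|}.$$
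Then $\gamma>0$ and $\gamma^2+\sigma^2=1$. Because $\rho^2=2p\sim2T^4$,
$$\|y\|=\rho\big(1+O(T^{-1})\big),\quad \kappa=\tfrac12+O(T^{-1}),\quad \rho^2\sigma^2=\tfrac12\|Y\|^2+O(1),\quad 1-\gamma=O(T^{-3}). \tag{21}$$

By (20),
$$A(n_*)-\theta I=Q-\sigma G',\qquad\text{where}\quad Q=\gamma S-\kappa Y-\theta I .$$
The matrices $Q$, $S$ and $Y$ commute, and comparing eigenvalues gives $Q_+\le(1-\kappa)Y$. Also $\langle Q,Y\rangle=(1-\kappa)\|Y\|^2-(1-\gamma)q$. With (21), these give
$$\|Q_+\|^2\le\tfrac14\|Y\|^2+O(1),\qquad \langle Q,Y\rangle=\tfrac12\|Y\|^2+O(1). \tag{22}$$

We have $r(Y)=r-O(T)>0$. The candidate for $x_K$ is
$$s=A^*(Y)/\rho+r(Y)\,n_* ,$$
which lies in one of the balls in (12). Since $G'\perp Y$, (22) gives
$$\langle n_*,s\rangle=r+\frac{\langle Q,Y\rangle-\|Y\|^2/4}{\rho}=r+\frac{\|Y\|^2/4+O(1)}{\rho}. \tag{23}$$
By construction $x-s=l\,n_*$, where
$$l=\rho\gamma-\langle n_*,s\rangle=\rho/2+O(1).$$

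The component of $s$ orthogonal to $n_*$ equals that of $x$, and so has length $\rho\sigma$. By (21), (23) and Lemma 2.3, for large $p$,
$$\|s\|^2=r^2+\tfrac34\|Y\|^2+O(1)\le r^2+\rho\eta\le(r+\eta)^2 .$$
Thus $s\in K$. Finally,
$$s=(\rho-l\gamma)\,n+\frac{l}{\|y\|}\cdot\frac w\rho ,$$
so (21) gives
$$\|s-x/2-h(x)\|=O(1). \tag{24}$$

### C.2 Bound on the approximation error

Apply Lemma 2.1(a), and use $0<l\le\rho$. Then (14), (23) and (22) give
$$\begin{aligned}
\|x_K-s\|^2&\le\rho\Big(\sup_{z\in K}\langle n_*,z\rangle-\langle n_*,s\rangle\Big)\\
&\le\|(Q-\sigma G')_+\|^2-\tfrac14\|Y\|^2+O(1)\\
&\le2F(Q-\sigma G')-2F(Q)+O(1).
\end{aligned} \tag{25}$$

Put $\sigma_0^2=T/p$. By (21), $\sigma\le\sigma_0$. Let $G$ be standard Gaussian in $\mathcal S_k$ and independent of $A$. Given $(S,w)$, the matrix $\sigma_0G$ has the law of $-\sigma G'$ plus an independent centered Gaussian matrix. Jensen's inequality and Lemma 2.2 give
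$$E\big[F(Q-\sigma G')-F(Q)\mid S,w\big]\le\sigma_0^2\,E\big[d(Q+\sigma_0G)\mid S,w\big]. \tag{26}$$

Since $(1-\gamma)\|S\|_{\rm op}=O(1/T)$, we have $Q\le S-(\theta-1)I$. By the monotonicity of $d$, we may replace $Q$ by $S-(\theta-1)I$ on the right of (26). We then integrate over $\mathcal E$, and drop the restriction to $\mathcal E$ because $d\ge0$.

The matrix $S+\sigma_0G$ has the law of $\sqrt{1+\sigma_0^2}\,G$. Moreover $(\theta-1)/\sqrt{1+\sigma_0^2}\ge\sqrt{2k}-3$ for large $p$. Using (25), (26) and Lemmas 2.2 and 2.3, we obtain
$$E\big[\|x_K-s\|^2\,1_{\mathcal E}\big]\le2\sigma_0^2\,E\,d\big(G-(\sqrt{2k}-3)I\big)+O(1)=\frac Tp\,O(T^3)+O(1)=O(1).$$
Together with (24), this proves the lemma. ∎
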